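# A WEYL LAW FOR THE SWITCHING POINTS OF TIME OPTIMAL SCALAR CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the switching points of time optimal controls for abstract parabolic systems, under the hypotheses of Fattorini's maximum principle for point targets. We assume that the control is scalar, that the state constraint is not saturated, and that the adjoint of the generator has a separating family of eigenvectors with real eigenvalues. There are then always infinitely many switching points. The number of those farther than $\delta$ from the terminal time is $W(\delta)+O(\log^2W(\delta))$, where $W$ is an explicit function of the spectrum. No gap or regularity condition is placed on the eigenvalues.

*Keywords:* time optimal controls, switching points, distributed parameter systems, moment problems.

## 1. Introduction

Consider the time optimal problem for

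$$y'(t)=Ay(t)+bu(t),\qquad y(0)=\zeta,\qquad |u(t)|\le1,\tag{1.1}$$

with state constraint $y(t)\in M$ and target condition $y(\bar t)=\bar y$, where $A$ generates a compact analytic semigroup. Fattorini [6] proved a maximum principle for targets in a suitable subspace $D(K)$. When the state constraint is not saturated, it implies that the switching points can accumulate only at $\bar t$ [6, Theorem 5.2]. That theorem allows the set of switching points to be empty, finite or infinite.

We determine how far this conclusion can be improved for systems with a complete set of real modes. Let $-\lambda_n$ be the eigenvalues, and put

$$\varphi(\omega)=2\sum_{\lambda_n>0}\arctan\frac{\omega}{\lambda_n},\qquad W(\delta)=\frac1\pi\sup_{\omega\ge0}\big(\varphi(\omega)-\delta\omega\big).\tag{1.2}$$

Under the hypotheses of §2, the number of switching points in $(0,\bar t-\delta)$ is

$$N(\delta)=W(\delta)+O\big(\log^2W(\delta)\big)\qquad(\delta\to0).\tag{1.3}$$

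Since $W(\delta)\to\infty$, the set is never finite. The main term does not depend on $\zeta$, $\bar y$ or $b$. The lower bound holds for every control with values $\pm1$ that reaches $D(K)$, optimal or not. By varying the spectrum we obtain examples with arbitrarily slow and arbitrarily fast growth of $N$ (§7).

In dimension $n$, Feldbaum's theorem [8] bounds the number of switchings by $n-1$ when the spectrum is real; see [15], [4] for other spectra. Our estimates are uniform in the dimension. For transfers between equilibria of a stable system, they show where Feldbaum's switchings lie (Corollary 5.3).

For the heat equation with a terminal tracking cost, Dhamo and Tröltzsch [5] give a technique for locating switching points, and Christof [3] constructs a desired state for which there are infinitely many. In approximation theory, the closest results are the estimates for zeros of Müntz–Legendre polynomials in [1] and the theorem of Lubinsky and Saff [12]. The latter gives the weak limit of the normalized zero distribution of extremal Müntz polynomials when $\lambda_n/n$ has a limit. In our situation $\lambda_n/n\to\infty$, and that weak limit is a point mass, which gives no rate.

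The proof uses several known ideas. Treating exponential sums through a Blaschke product goes back to Schwartz [17]. Obtaining a density from subspaces of concentrated functions is Landau's method [11]. Comparing functions with equal moments by their sign changes belongs to the Markov–Krein theory [10]. The link between nonlinear eigenvalues, widths and zero counts is familiar from Pinkus [14] and Buslaev and Tikhomirov [2]. The expansions over dyadic groups in §4 are of the kind used in [9].

## 2. Preliminaries and the main result

Let $\bar u(\cdot)$ be a time optimal control with optimal time $\bar t$. Assumptions (a) and (b) below are those of [6, Theorem 3.1] for a scalar control and a point target.

**(a)** $E$ is a real, infinite dimensional Banach space, $b\in E$, and $A$ generates a compact analytic semigroup $S(t)$. The space $E$ is $\odot$-reflexive, and $E$, $E^\odot$ are separable. (This is automatic if $E$ is separable and reflexive.)

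**(b)** $K$ is a densely defined operator whose inverse is bounded, everywhere defined and commutes with $S(t)$. We have $S(t)E\subseteq D(K)$ for $t>0$, and $\bar y\in D(K)$. For some $\tilde t<\bar t$, the states reachable from $\zeta$ at time $\tilde t$ with $|u|\le1$ (ignoring $M$) include a ball of $D(K)$ in the norm $\|Ky\|$.

**(c)** $M$ is closed and convex, and the optimal trajectory lies in its interior. The case $M=E$ is included.

**(d)** The eigenvectors of $A^*$ with real eigenvalues separate the points of $E$.

Assumption (d) holds, for instance, if $A$ is self-adjoint. Since $A$ has compact resolvent, the distinct real eigenvalues of $A^*$ can be written $-\lambda_n$ with $\lambda_1<\lambda_2<\dots\to\infty$.

We use the following consequence of (a), (b), (c), proved in [6, Theorem 3.1, Lemma 5.1, Theorem 5.2]. There is a multiplier $z_0$, in a space containing $E^*$, with $S(s)^*z_0\in E^*$ for $s>0$. The function $\sigma_0(s)=\langle S(s)^*z_0,b\rangle$ is integrable in $(0,\bar t)$, has only isolated zeros in $(0,\bar t]$, and

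$$\bar u(\bar t-s)=-\operatorname{sign}\sigma_0(s)\quad\text{a.e.}\tag{2.1}$$

For a real function $q$ on an interval $I$, let $V(q;I)$ be its number of sign changes. This is the least $k$ such that $I$ splits into $k+1$ intervals on which $q$ is alternately $\ge0$ and $\le0$ a.e., starting with either sign. It is $\infty$ if there is no such $k$. If a point divides $I$ into $I_1$ and $I_2$, then

$$V(q;I_1)+V(q;I_2)\le V(q;I)\le V(q;I_1)+V(q;I_2)+1.\tag{2.2}$$

The switching points $t_1<t_2<\dots$ are the points where $\bar u$ changes sign, and $N(\delta)=V(\bar u;(0,\bar t-\delta))$.

**Theorem 2.1.** *Assume (a)–(d). Then $\sum_{\lambda_n>0}1/\lambda_n<\infty$, the function $W$ is finite and tends to infinity as $\delta\to0$, and (1.3) holds. In particular there are infinitely many switching points, and*

$$W(\bar t-t_k)=k+O(\log^2k).\tag{2.3}$$

*Moreover, if $u$ is any control with $|u|=1$ a.e. and $y(T)\in D(K)$, then*

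$$V(u;(0,T-\delta))\ge W(\delta)-O\big(\log^2W(\delta)\big).\tag{2.4}$$

The proof is completed in §6, after three sections on finite exponential sums.

## 3. Estimates for exponential sums

In §§3–5, $\Lambda$ is a list of $n$ positive numbers, repetitions allowed, and $\varphi,W$ are given by (1.2) with the sum over $\Lambda$. We denote by $X(\Lambda)$ the $n$-dimensional space of real solutions of $\prod_{\lambda\in\Lambda}(d/ds+\lambda)\sigma=0$, and by $\|\sigma\|$ the norm of $L^1(0,\infty)$. In these sections, constants $C,c>0$ in estimates are absolute.

The function $\varphi'(\omega)=\sum2\lambda/(\lambda^2+\omega^2)$ decreases to zero in $\omega\ge0$. If $\delta\ge\varphi'(0)$ then $W(\delta)=0$. Otherwise $\delta=\varphi'(\tau)$ for a unique $\tau>0$, the supremum in (1.2) is attained at $\tau$, and

$$W(\delta)=\sum_{\lambda\in\Lambda}w(\tau/\lambda),\qquad w(x)=\frac2\pi\Big(\arctan x-\frac{x}{1+x^2}\Big).\tag{3.1}$$

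Since $w'(x)=4x^2/(\pi(1+x^2)^2)$ and $w(\infty)=1$,

$$w(x)\ge c\min(1,x^3),\qquad w(x)\ge1-2/x.\tag{3.2}$$

The change of scale $\lambda\to\lambda/\tau$, $s\to\tau s$, $\delta\to\tau\delta$ preserves $W$ and makes $\tau=1$. We call this the *normalized case*, and assume it for the rest of this section. Thus $\delta=\varphi'(1)$, and we write $W=W(\delta)$. Define

$$P(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z},\qquad G(z)=e^{\delta z}P(z),\qquad\psi(\omega)=\varphi(\omega)-\delta\omega.$$

Then

$$G(i\omega)=e^{-i\psi(\omega)},\qquad |G(-x+i\omega)|=|G(x+i\omega)|^{-1}.\tag{3.3}$$

The function $\psi$ is odd. It is increasing and concave in $[0,1]$, and $\psi(1)=\pi W$.

**Lemma 3.1.** *Let $z=x+i\omega$ with $x\ge0$, and let $Q\ge W+2$.*

*(i) If $\omega^2-x^2\ge1$, then $|G(z)|\ge1$.*

*(ii) If $|\omega|<1$ and $x\le|\omega|(1-|\omega|)/2$, then $|G(z)|\le1$.*

*(iii) If $x\le1/(Q(1+\omega^2))$, then $|G(z)|\le C$.*

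*(iv) If all $\lambda\ge1/Q$, $|\omega|\le2$ and $x\le1/(2Q^2)$, then $|G(z)|\ge c$.*

*Proof.* Each hypothesis persists when $x$ decreases. We integrate from $i\omega$ to $z$ the real part of

$$\frac{G'(z)}{G(z)}=\sum\Big(\frac{2\lambda}{\lambda^2+1}-\frac{2\lambda}{\lambda^2-z^2}\Big)=-\sum\frac{2\lambda(1+z^2)}{(\lambda^2+1)(\lambda^2-z^2)}.\tag{3.4}$$

In case (i), $\operatorname{Re}(\lambda^2-z^2)\ge\lambda^2+1$, so every term of the first sum has nonnegative real part.

In case (ii), we may assume $\omega\ne0$. Write $x=\theta|\omega|$, so that $|\omega|\le1-2\theta$. Then $|\omega|(1+\theta^2)\le1-\theta\le(1-\theta^2)^{1/2}$, which gives $|z|^4\le\operatorname{Re}(-z^2)$. Thus $-z^2$ lies in the disk with diameter $[0,1]$, and $\lambda^2-z^2$ lies in the disk with diameter $[0,\lambda^2+1]$. Hence $\operatorname{Re}(\lambda^2-z^2)^{-1}\ge(\lambda^2+1)^{-1}$, and every term has nonpositive real part.

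In case (iii), regard $G$ as the product of the factors $e^{2\lambda z/(\lambda^2+1)}(\lambda-z)/(\lambda+z)$. By (3.2) at most $CW$ of them have $\lambda\le1$, and each of these has modulus at most $e^x$. Since $x\le1/2$, a term of (3.4) with $\lambda>1$ is bounded by $C(1+\omega^2)\lambda^{-3}$. These bounds add up to at most $C(1+\omega^2)W$. Therefore $\log|G(z)|\le C(1+\omega^2)Wx\le C$.

In case (iv), $x\le\lambda/2$, so $|\lambda^2-z^2|\ge3\lambda^2/4$. Each term of (3.4) is bounded by $C/(\lambda(\lambda^2+1))\le CQ\min(1,\lambda^{-3})$. Therefore $|\log|G(z)||\le CQWx\le C$. ∎

Let $\sigma\in X(\Lambda)$ with $\|\sigma\|=1$, and let $\hat\sigma$ be its Laplace transform. The rational function $\hat\sigma/P$ has no poles in $\operatorname{Re}z\le0$ and vanishes at infinity. It is bounded by $1$ on the imaginary axis, hence in that half plane. The rational function

$$Y(z)=\int_0^\infty e^{-zt}\sigma(\delta+t)\,dt=G(z)\frac{\hat\sigma(z)}{P(z)}-\int_0^\delta e^{z(\delta-s)}\sigma(s)\,ds$$

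therefore satisfies

$$|Y(z)|\le1\quad(\operatorname{Re}z\ge0),\qquad|Y(z)|\le1+|G(z)|\quad(\operatorname{Re}z\le0).\tag{3.5}$$

For $t>0$,

$$\sigma(\delta+t)=\frac1{2\pi i}\int e^{zt}Y(z)\,dz\tag{3.6}$$

along any upward contour that passes to the right of the points $-\lambda$ and ends in two rays directed into the left half plane.

**Lemma 3.2.** *Let $Q\ge W+2$, assume all $\lambda\ge1/Q$, and put $\kappa=1/(2Q^2)$. Then*

$$|\sigma(\delta+t)|+|\sigma'(\delta+t)|\le Ce^{-\kappa t}\|\sigma\|\qquad(t\ge1,\ \sigma\in X(\Lambda)).$$

*Proof.* Use (3.6) and its derivative on the contour $\operatorname{Re}z=-\kappa-\frac12\max(0,|\operatorname{Im}z|-2)$. There $|Y|\le C$, by (3.3), (3.5) and parts (i) and (iv) of Lemma 3.1. ∎

We also need a covering of the frequency axis. For $0<\eta\le1/4$ let

$$J_\eta=[\eta,1-\eta]\cup[1+\eta,1/\eta].$$

For $a\in J_\eta$ put

$$\rho_a=\tfrac1{100}\min(a,|1-a|),\qquad D_a=\{z:|z-ia|\le4\rho_a\}.$$

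The right half of $D_a$ lies in region (ii) of Lemma 3.1 if $a<1$, and in region (i) if $a>1$. Using geometric progressions, we fix at most $C\log(1/\eta)$ *centers* $a\in J_\eta$, including $1/\eta$, such that the intervals $|\omega-a|\le\rho_a$ cover $J_\eta$.

## 4. Sums concentrated on one side of a point

**Theorem 4.1.** *Let $\delta>0$, $0<\varepsilon\le1/4$ and $Q=(W(\delta)+2)/\varepsilon$. There are subspaces $X_-$ and $X_+$ of $X(\Lambda)$ such that*

$$\operatorname{codim}X_-\le W(\delta)+C\log^2Q,\qquad\int_\delta^\infty|\sigma|\le\varepsilon\|\sigma\|\quad(\sigma\in X_-),\tag{4.1}$$

$$\dim X_+\ge W(\delta)-C\log^2Q,\qquad\int_0^\delta|\sigma|\le\varepsilon\|\sigma\|\quad(\sigma\in X_+).\tag{4.2}$$

We treat the normalized case in two lemmas. In both, $Q$ is any number with $Q\ge\max(8,W+2)$.

**Lemma 4.2.** *There is a subspace of codimension at most $W+C\log^2Q$ on which $\int_{\delta+1}^\infty|\sigma|\le\|\sigma\|/Q$.*

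*Proof.* Assume first that all $\lambda\ge1/Q$. In the estimates we take $\|\sigma\|=1$.

Let $H(z)=e^{-z}G(z)$, so that $H(i\omega)=e^{-i(\psi(\omega)+\omega)}$. The odd function $\psi(\omega)+\omega$ has derivative at least $1$ in $[-1,1]$ and equals $\pi W+1$ at $\omega=1$. So $1-H$ has at most $W+2$ zeros on the segment $[-i,i]$, and they are simple and symmetric. We require $Y$ to vanish at these zeros. Since $Y(\bar z)=\overline{Y(z)}$, this imposes at most $W+2$ real linear conditions on $\sigma$.

Let $\eta$ be small, and let $m$ be the least integer with $2^{-m}\le\eta^3$. Consider a center $a<1$, and write $x=\operatorname{Re}z$. In the right half of $D_a$ we have $|Y|\le1$ and $|H|\le e^{-x}$. In the left half $|G|\ge1$, so $|Y|\le2|G|$ and $|1-H|\ge(e^{|x|}-1)|G|$. Consequently $Z=Y/(1-H)$ is analytic in $D_a$ and $|Z|\le2/|x|$ there.

On the boundary of $D_a$ we have $|(z-ia)^2+16\rho_a^2|=8\rho_a|x|$. The maximum modulus principle, applied to $((z-ia)^2+16\rho_a^2)Z(z)$, gives

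$$|Z(z)|\le C/\rho_a\le C/\eta\qquad(|z-ia|\le2\rho_a).$$

We require $Z$ to vanish to order $m$ at $ia$. By Schwarz's lemma,

$$|Y(i\omega)|\le2|Z(i\omega)|\le C2^{-m}/\eta\le C\eta^2\qquad(|\omega-a|\le\rho_a).$$

For a center $a>1$ we have $|Y|\le2$ in $D_a$. We require $Y$ itself to vanish to order $m$ at $ia$, and obtain $|Y|\le C\eta^2$ in $|z-ia|\le\rho_a$. The total number of real linear conditions is at most $W+2+C\log^2(1/\eta)$.

Now use (3.6) for $t\ge1$ on the contour $\operatorname{Re}z=-\frac12\max(0,|\operatorname{Im}z|-1/\eta)$. The set $\pm iJ_\eta$ contributes at most $C\eta$. So does the rest of the vertical segment, which has length $6\eta$. On the two rays, $|Y|\le C\eta^2$ up to distance $c/\eta$ from $\pm i/\eta$, and $|Y|\le2$ beyond. Hence $|\sigma(\delta+t)|\le C\eta$. Taking the geometric mean of this bound and that of Lemma 3.2,

$$\int_{\delta+1}^\infty|\sigma|\le C\eta^{1/2}\int_1^\infty e^{-\kappa t/2}dt\le C\eta^{1/2}Q^2.$$

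The choice $\eta=cQ^{-6}$ finishes this case.

In general, let $\nu$ be the number of $\lambda<1/Q$, and let $\Lambda'$ be the list of the others. Let $\delta'\le\delta$ and $W'\le W$ be the quantities attached to $\Lambda'$ and $\tau=1$. By (3.1) and (3.2), $W\ge W'+\nu(1-2/Q)$. Thus $\nu\le2Q$ and $\nu+W'\le W+4$. Since $X(\Lambda')$ has codimension $\nu$ in $X(\Lambda)$, it suffices to apply the first case to $\Lambda'$ with the same $Q$. If $\Lambda'$ is empty, we take the zero subspace. ∎

**Lemma 4.3.** *There is a subspace of dimension at least $W-C\log^2Q$ on which $\int_0^\delta|\sigma|\le\|\sigma\|/Q$.*

*Proof.* We may assume $W>4$. For $1\le j\le J=\lfloor W/2\rfloor-1$, define $\omega_j\in(0,1)$ by $\psi(\omega_j)=2\pi j$. Then $G(\pm i\omega_j)=1$, and by concavity

$$|G'(i\omega_j)|=\psi'(\omega_j)\ge\frac{\pi W-2\pi j}{1-\omega_j}\ge2\pi.\tag{4.3}$$

The functions

$$R(z)=\sum_{j=1}^J\Big(\frac{d_j}{z-i\omega_j}+\frac{\bar d_j}{z+i\omega_j}\Big),\qquad d_j\in\mathbb C,$$

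form a real space of dimension $2J\ge W-4$. Put

$$\gamma(\omega)=\max\Big\{\frac1{Q(1+\omega^2)},\ \frac{|\omega|(1-|\omega|)}2\Big\},\qquad\Gamma_\pm=\{\pm\gamma(\omega)+i\omega:\omega\in\mathbb R\}.$$

Both curves are oriented upward, and $|dz|\le C\,d\omega$ on them. By Lemma 3.1, $|G|\le C$ between the imaginary axis and $\Gamma_+$, and $|1/G|\le C$ between $\Gamma_-$ and the axis.

We first make $R$ small on $\Gamma_\pm$. Take $\eta=1/(20Q)$. Use the centers $a<1$ of §3 and two more, $a=0$ and $a=1$, with $\rho_0=\rho_1=\eta$. The intervals $|\omega-a|\le\rho_a$ cover $[0,1]$, and all the disks $D_a$ lie between $\Gamma_-$ and $\Gamma_+$. Assign each $\omega_j$ to one center $a$ with $|\omega_j-a|\le\rho_a$. For each of the resulting groups require

$$\sum_jd_j(\omega_j-a)^l=0\qquad(0\le l<m),\tag{4.4}$$

where $m\ge8$ will be chosen below. These are at most $Cm\log Q$ real conditions. Within a group they give

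$$\sum_j\frac{d_j}{z-i\omega_j}=\sum_j\frac{d_j}{z-i\omega_j}\Big(\frac{i\omega_j-ia}{z-ia}\Big)^m.$$

On $\Gamma_\pm$ the ratio in parentheses has modulus at most $\min(1/4,\,C/(1+|z|))$, and $|z-i\omega_j|\ge c/Q$. If $\max|d_j|=1$, as we assume in the estimates, then

$$|R(z)|\le\theta(1+|z|)^{-8}\quad(z\in\Gamma_\pm),\qquad\theta=CQ^24^{-m}.\tag{4.5}$$

Also $R(z)=O(|z|^{-8})$ at infinity.

Next we associate an exponential sum with $R$. The function $F=(G-1)R$ is analytic in $\operatorname{Re}z\ge0$, and $F/G$ is analytic in $\operatorname{Re}z\le0$. For $z\ne2$ to the right of $\Gamma_-$ define

$$h(z)=\frac1{2\pi i\,(z-2)^4}\int_{\Gamma_-}\frac{(\xi-2)^4F(\xi)}{G(\xi)}\,\frac{d\xi}{z-\xi}.$$

If $\operatorname{Re}z\ge0$ and $\xi\in\Gamma_-$, then $|z-\xi|\ge1/(Q(1+|\xi|^2))$. By (4.5),

$$|h(z)|\le C\theta Q(1+|z|)^{-4}\qquad(0\le\operatorname{Re}z\le1).\tag{4.6}$$

Let $g=F/G-h$. Between $\Gamma_-$ and the imaginary axis, Cauchy's formula gives

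$$g(z)=\frac1{2\pi i\,(z-2)^4}\int_{-i\infty}^{i\infty}\frac{(\xi-2)^4F(\xi)}{G(\xi)}\,\frac{d\xi}{\xi-z}.$$

So $g$ extends to a function in the Hardy space $H^2$ of the left half plane. Put

$$f(s)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{zs}P(z)g(z)\,dz\qquad(s\in\mathbb R).$$

This function is real, by symmetry under conjugation. Subtracting from $Pg$ its principal parts at the points $-\lambda$ leaves an element of the same Hardy space, whose inverse transform vanishes for $s>0$. Therefore the restriction $\sigma$ of $f$ to $(0,\infty)$ belongs to $X(\Lambda)$. It depends linearly on $R$.

We have $e^{zs}Pg=e^{z(s-\delta)}(F-Gh)$. For $s<\delta$ we move the contour to $\Gamma_+$ and use (4.5) and (4.6):

$$\int_{-\infty}^\delta|f|\le\frac1{2\pi}\int_{\Gamma_+}\frac{|F-Gh|}{\operatorname{Re}z}\,|dz|\le C\theta Q^2.\tag{4.7}$$

In particular $f\in L^1(\mathbb R)$, so its norm dominates its Fourier transform. Choose $j$ with $|d_j|=1$. Since $F(i\omega_j)=d_jG'(i\omega_j)$, (4.3) gives

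$$\int_{-\infty}^\infty|f|\ge|F(i\omega_j)-h(i\omega_j)|\ge2\pi-C\theta Q.$$

Take $m\le C\log Q$ so large that the last error term and the right side of (4.7) are at most $1/Q$. Then $\|\sigma\|\ge1$ and $\int_0^\delta|\sigma|\le1/Q$. Thus $R\mapsto\sigma$ is one-to-one on the subspace (4.4), and its range has the required properties. ∎

*Proof of Theorem 4.1.* If $W(\delta)=0$, take $X_+=\{0\}$. Otherwise (4.2) is Lemma 4.3 after a change of scale. For (4.1), choose $\tau>0$ with $\varphi'(\tau)+1/\tau=\delta$. Taking $\omega=\tau$ in (1.2) shows that $W(\varphi'(\tau))\le W(\delta)+1/\pi$. Now rescale so that $\tau=1$ and apply Lemma 4.2. ∎

## 5. Sign changes of functions orthogonal to exponentials

Call a real $q\in L^\infty(0,\infty)$ an *annihilator* if $\int_0^\infty q\sigma=0$ for all $\sigma\in X(\Lambda)$. By Rolle's theorem, a nonzero element of $X(\Lambda)$ has at most $n-1$ real zeros, counted with multiplicity. This gives the classical inequality

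$$V(q;(0,\infty))\ge n\quad\text{for every nonzero annihilator }q.\tag{5.1}$$

Indeed, suppose $q$ has $k<n$ sign changes. Some nonzero sum $\sigma$, built from $k+1$ members of $\Lambda$, vanishes at the $k$ division points. It changes sign there and has no other zeros, so $\int q\sigma\ne0$.

The next theorem localizes (5.1).

**Theorem 5.1.** *Let $q$ be an annihilator with $0<\alpha\le|q|\le1$ a.e. Let $\delta>0$ and $L=\log^2((W(\delta)+2)/\alpha)$. Then*

$$W(\delta)-CL\ \le\ V(q;(\delta,\infty))\ \le\ W(\delta)+CL+\big(V(q;(0,\infty))-n\big).\tag{5.2}$$

We shall compare $q$ with annihilators obtained from the critical points of

$$\Phi(\sigma)=\frac1{\|\sigma\|}\int_\delta^\infty|\sigma|\qquad(\sigma\in X(\Lambda),\ \sigma\ne0).$$

**Lemma 5.2.** *There are numbers $1>\mu_0>\dots>\mu_{n-1}>0$ and annihilators $p_0,\dots,p_{n-1}$ with the following properties.*

*(i) In $(0,\delta)$, $|p_k|=\mu_k$ a.e. and $p_k$ has $n-1-k$ sign changes. In $(\delta,\infty)$, $|p_k|=1-\mu_k$ a.e. and $p_k$ has $k$ sign changes.*

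*(ii) If $\Phi\ge\mu$ on a subspace of dimension $k+1$, then $\mu_k\ge\mu$. If $\Phi\le\mu$ on a subspace of codimension $k<n$, then $\mu_k\le\mu$.*

*Proof.* Nonzero elements of $X(\Lambda)$ have finitely many zeros, so $\Phi$ is of class $C^1$ by dominated convergence. It is even and homogeneous of degree zero, and we restrict it to a Euclidean unit sphere of $X(\Lambda)$.

A point $\sigma$ with $\Phi(\sigma)=\mu$ is critical exactly when

$$p=(\mathbf 1_{(\delta,\infty)}-\mu)\operatorname{sign}\sigma$$

is an annihilator. Here $0<\mu<1$. By (5.1), a critical $\sigma$ has $n-1$ simple positive zeros, all different from $\delta$. Let $k$ be the number of them in $(\delta,\infty)$. From each pair $\pm\sigma$ we select the member with $\sigma(\delta)>0$.

Suppose two such critical points $\sigma,\tilde\sigma$ satisfy $\mu\le\tilde\mu$ and $k\le\tilde k$. Then $(p-\tilde p)\tilde\sigma\ge0$ in $(0,\delta)$ and $(p-\tilde p)\sigma\ge0$ in $(\delta,\infty)$. Both $\sigma$ and $\tilde\sigma$ are positive near $\delta$, so

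$$V(p-\tilde p;(0,\infty))\le(n-1-\tilde k)+k\le n-1.$$

By (5.1), $p=\tilde p$. Then $\sigma$ and $\tilde\sigma$ share $n-1$ zeros, and therefore coincide. It follows that there are at most $n$ critical pairs, that different pairs have different $k$, and that the critical value strictly decreases as $k$ increases.

We now apply the Lusternik–Schnirelmann theorem for even $C^1$ functions on a sphere [16, Chapters 7 and 8]. It states that the numbers

$$\mu_k=\sup\Big\{\min_\Sigma\Phi:\ \Sigma\text{ closed, symmetric, of genus}\ge k+1\Big\},\qquad0\le k\le n-1,$$

are critical values, and that there are infinitely many critical points if two of them coincide. So here they are distinct, and they exhaust the critical values. The pair at level $\mu_k$ must then have $k$ zeros in $(\delta,\infty)$. This proves (i).

Property (ii) follows from two standard facts. The sphere of a $(k+1)$-dimensional subspace has genus $k+1$, and a set of genus at least $k+1$ meets every subspace of codimension $k$. ∎

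*Proof of Theorem 5.1.* Apply Theorem 4.1 with $\varepsilon=\alpha/4$, so that $\varepsilon/(1-\varepsilon)<\alpha$ and $\log^2Q\le CL$.

For the lower bound we may assume $\dim X_+=k+1\ge1$. Then $\mu_k\ge1-\varepsilon$. The annihilator $p=p_k/\mu_k$ satisfies $|p|=1\ge|q|$ in $(0,\delta)$ and $|p|<|q|$ in $(\delta,\infty)$. Applying (5.1) and (2.2) to $q-p$, we get

$$n\le(n-1-k)+1+V(q;(\delta,\infty)).$$

Thus $V(q;(\delta,\infty))\ge\dim X_+-1$.

For the upper bound let $k=\operatorname{codim}X_-$. If $k=n$, the bound follows at once from (4.1). Otherwise $\mu_k\le\varepsilon$. Then $p=p_k/(1-\mu_k)$ satisfies $|p|<|q|$ in $(0,\delta)$ and $|p|\ge|q|$ in $(\delta,\infty)$. This time $n\le V(q;(0,\delta))+1+k$, and (2.2) yields

$$V(q;(\delta,\infty))\le V(q;(0,\infty))-n+k+1.\qquad∎$$

**Corollary 5.3.** *Let (1.1) be a controllable system in $\mathbb R^n$ with real negative eigenvalues $-\lambda$, $\lambda\in\Lambda$, and no state constraint. Let $\bar u$ be time optimal from $-u_0A^{-1}b$ to $-u_1A^{-1}b$, where $|u_0|\le1$, $|u_1|<1$ and $u_0\ne u_1$. Put $\alpha=\frac12\min(1-|u_1|,|u_0-u_1|)$. Then, with an absolute constant $C$,*

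$$|N(\delta)-W(\delta)|\le C\log^2\frac{W(\delta)+2}{\alpha}\qquad(0<\delta<\bar t).$$

*Proof.* Define $2q(s)=\bar u(\bar t-s)-u_1$ for $s<\bar t$, and $2q(s)=u_0-u_1$ for $s>\bar t$. Since $-A^{-1}b=\int_0^\infty e^{sA}b\,ds$, the target condition reads $\int_0^\infty e^{sA}b\,q(s)\,ds=0$. By controllability, the components of $e^{sA}b$ span $X(\Lambda)$, so $q$ is an annihilator. By Feldbaum's theorem, $\alpha\le|q|\le1$ and $q$ has at most $n$ sign changes. Finally, $V(q;(\delta,\infty))$ differs from $N(\delta)$ by at most $1$, and Theorem 5.1 applies. ∎

## 6. The infinite moment problem

Let $\lambda_1<\lambda_2<\dots\to\infty$ with $\sum_{\lambda_n>0}1/\lambda_n<\infty$. Then $\varphi$ is unbounded and $\varphi(\omega)=o(\omega)$. Hence $W(\delta)$ is finite and tends to infinity as $\delta\to0$. It is the increasing limit of the functions $W$ of the finite sections of the sequence. From now on, constants may depend on the data, but not on $\delta$ or on the section.

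**Theorem 6.1.** *Let $|v|=1$ a.e. in $(0,T)$. Assume:*

*(i) there are $r\in L^\infty(0,\infty)$, $s_0\in(0,T)$ and $\beta\in(0,1)$ such that $|r|\le1-\beta$ a.e. in $(0,s_0)$ and*

$$\int_0^Te^{-\lambda_ns}v(s)\,ds=\int_0^\infty e^{-\lambda_ns}r(s)\,ds\qquad(\lambda_n>0).$$

*Then $V(v;(\delta,T))\ge W(\delta)-O(\log^2W(\delta))$ as $\delta\to0$. Assume in addition:*

*(ii) no other element of the unit ball of $L^\infty(0,T)$ has the same moments $\int_0^Te^{-\lambda_ns}v\,ds$, $n\ge1$.*

*Then $V(v;(\delta,T))=W(\delta)+O(\log^2W(\delta))$.*

*Proof.* We begin by modifying $r$ so as to control its sign changes beyond $s_0$. Let $X\subset L^1(0,\infty)$ be the span of the $e^{-\lambda_ns}$ with $\lambda_n>0$. Choose $\tau$ with $\varphi'(\tau)+1/\tau\le s_0$. After rescaling by this $\tau$, Lemma 3.2 applies to all finite sections with one value of $Q$. Thus

$$|\sigma(s)|+|\sigma'(s)|\le Ce^{-cs}\|\sigma\|\qquad(s\ge s_0,\ \sigma\in X).$$

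So the unit ball of $X$, restricted to $(s_0,\infty)$, is relatively compact in $L^1(s_0,\infty)$.

Let $\ell=\max(3,\|r\|_\infty)$. Functions with values $\pm\ell$ and finitely many jumps are weak-$*$ dense in the ball of radius $\ell$ of $L^\infty(s_0,\infty)$. Bounded weak-$*$ convergence is uniform on compact sets. Hence one such function $\chi$, with $k_0$ jumps say, satisfies

$$\Big|\int_{s_0}^\infty(r-\chi)\sigma\Big|\le\frac\beta2\|\sigma\|\qquad(\sigma\in X).$$

By the Hahn–Banach theorem, this functional is represented by some $r_1\in L^\infty(0,\infty)$ with $|r_1|\le\beta/2$. Then

$$\tilde r=r\mathbf 1_{(0,s_0)}+\chi\mathbf 1_{(s_0,\infty)}+r_1$$

has the same integrals against $X$ as $r$. In $(0,s_0)$ we have $|\tilde r|\le1-\beta/2$. In $(s_0,\infty)$ we have $|\tilde r|\ge2$, and $\tilde r$ has the sign of $\chi$.

Extend $v$ by zero. The function $q=v-\tilde r$ annihilates $X$, and $\beta/2\le|q|\le\ell+2$. It has the sign of $v$ in $(0,s_0)$ and that of $-\chi$ in $(s_0,\infty)$. For $\delta<s_0$, therefore,

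$$V(q;(\delta,\infty))\le V(v;(\delta,T))+k_0+1.$$

Apply the first inequality in (5.2) to $q/(\ell+2)$ and a finite section, and let the section grow. This proves the lower bound.

Now assume (ii). Let $v_n$ have the least supremum norm $\theta_n\le1$ among functions in $(0,T)$ whose first $n$ moments agree with those of $v$. Every weak-$*$ cluster point of $\{v_n\}$ has all the moments of $v$. By (ii), $v_n\to v$ weak-$*$, and so $\theta_n\to1$. By finite dimensional duality, $v_n=\theta_n\operatorname{sign}\sigma_n$, where $\sigma_n$ is a nonzero combination of the first $n$ exponentials. Hence $V(v_n;(0,T))\le n-1$.

Let $n_0$ be the number of nonpositive $\lambda_j$. Extend $v_n$ by zero and put $q_n=v_n-\tilde r$. This function annihilates the first $n-n_0$ exponentials with $\lambda_j>0$. For large $n$ we have $\beta/4\le|q_n|\le\ell+2$, and $q_n$ has the sign of $v_n$ in $(0,s_0)$ and that of $-\chi$ in $(s_0,\infty)$. By (2.2),

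$$V(q_n;(0,\infty))\le n+k_0-V(v_n;(s_0,T)).$$

The second inequality in (5.2) gives, for small $\delta$,

$$V(v_n;(\delta,s_0))\le W(\delta)+C\log^2W(\delta)+n_0+k_0-V(v_n;(s_0,T)).$$

Thus $V(v_n;(\delta,T))\le W(\delta)+O(\log^2W(\delta))$ uniformly in large $n$. The bound passes to the weak-$*$ limit $v$, as one sees by taking a subsequence along which the division points converge. ∎

*Proof of Theorem 2.1.* For bounded $r$ with compact support in $[0,\infty)$, write $\mathcal Lr=\int_0^\infty S(s)b\,r(s)\,ds$. The set of all $\mathcal Lr$ with $|r|\le1$ and support in $[0,\tilde t]$ is convex and symmetric. By (b) it contains a ball of $D(K)$, hence one centered at zero. So every $y\in D(K)$ can be written

$$y=\mathcal Lr,\qquad\operatorname{supp}r\subseteq[0,\tilde t],\qquad\|r\|_\infty\le C\|Ky\|.\tag{6.1}$$

If $A^*e=-\lambda_ne$ with $e\ne0$, then $\langle e,\mathcal Lr\rangle=\langle e,b\rangle\int e^{-\lambda_ns}r\,ds$. Since $D(K)$ is dense, (6.1) forces $\langle e,b\rangle\ne0$. Together with (d), this shows that $\mathcal Lr=0$ if and only if all moments of $r$ vanish.

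Take $y\ne0$ in $D(K)$, and $r$ as in (6.1). The element $S(\tilde t)y\in D(K)$ is represented by the translate $r(\cdot-\tilde t)$, and also by a function supported in $[0,\tilde t]$. The difference of the two is a nonzero bounded function in $(0,2\tilde t)$ with vanishing moments. By Müntz's theorem, $\sum_{\lambda_n>0}1/\lambda_n<\infty$.

Let $|u|=1$ a.e. and $y(T)\in D(K)$. Put $v(s)=u(T-s)$ in $(0,T)$ and $v=0$ elsewhere. Then $y_1=\mathcal Lv=y(T)-S(T)\zeta$ belongs to $D(K)$, and

$$K(y_1-S(h)y_1)=(I-S(h))Ky_1\to0\qquad(h\to0).$$

For small $h>0$, (6.1) gives $y_1-S(h)y_1=\mathcal Lr_0$ with $|r_0|\le1/2$. The function $r=r_0+v(\cdot-h)$ satisfies $\mathcal Lr=\mathcal Lv$, and $|r|\le1/2$ in $(0,h)$. This is hypothesis (i) of Theorem 6.1, and (2.4) follows.

It remains to check (ii) when $u=\bar u$ and $T=\bar t$. Suppose $|\tilde v|\le1$ has the same moments as $v$. Applying $S(h)^*z_0$ to $\mathcal L(v-\tilde v)=0$, we find

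$$\int_0^{\bar t}\sigma_0(s+h)\big(v(s)-\tilde v(s)\big)\,ds=0.$$

Let $h\to0$, using continuity of translation in $L^1$. By (2.1), $\int\sigma_0\tilde v=-\int|\sigma_0|$. Since $\sigma_0\ne0$ a.e., we get $\tilde v=v$. Theorem 6.1 now gives (1.3), and (2.3) follows from $N(\bar t-t_k)=k-1$. ∎

## 7. Applications to parabolic systems

**Example 7.1.** Assume (a)–(d), and let $\lambda_n=cn^p+O(n^{p-1})$ with $c>0$ and $p>1$. Comparing the sum in (1.2) with an integral,

$$\varphi(\omega)=\frac{\pi(\omega/c)^{1/p}}{\cos(\pi/2p)}+O(1).$$

Hence $W(\delta)=(C_p/(c\delta))^{1/(p-1)}+O(1)$, and (2.3) becomes

$$\bar t-t_k=\frac{C_p}{c\,k^{p-1}}\Big(1+O\Big(\frac{\log^2k}{k}\Big)\Big),\qquad C_p=\frac{\pi(p-1)^{p-1}}{\big(p\cos(\pi/2p)\big)^p}.$$

The system $y_t=y_{xx}+b(x)u(t)$ in $(0,\pi)$ of [6, §8] has $p=2$, $c=1$ and $C_2=\pi/2$. The operator $K$ constructed there can be used when the sine coefficients of $b$ are nonzero and $\log(1/|b_n|)=o(n^2)$.

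**Example 7.2.** Every positive sequence with $\inf(\lambda_{n+1}-\lambda_n)>0$ and $\sum1/\lambda_n<\infty$ occurs in Theorem 2.1. Take $E=M=\ell^2$, $A=\operatorname{diag}(-\lambda_n)$ and $b=(1/n)$.

By [7], the functions $e^{-\lambda_ns}$ have a biorthogonal sequence in $L^2(0,1/2)$ with norms $e^{o(\lambda_n)}$. Convolve it with $\mathbf 1_{(0,1/2)}$ and renormalize. The result is a biorthogonal sequence $\{f_n\}$ in $L^\infty(0,1)$ with $\lambda_n\le\|f_n\|_\infty=e^{o(\lambda_n)}$.

Put $K=\operatorname{diag}(n^2\|f_n\|_\infty)$. For $y\in D(K)$, the function $r=\sum ny_nf_n$ satisfies (6.1) with $\tilde t=1$. Let $\bar y=0$. Since $\|KS(t)\zeta\|\to0$ as $t\to\infty$, the target is reachable, and an optimal control exists by [6, Theorem 2.8]. If the first coordinate of $\zeta$ is large, then $\bar t>1$, and (a)–(d) hold.

It follows that no growth rate for $N$, from above or from below, is valid for the whole class.

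**Theorem 7.3.** *Let $f\ge1$ be nonincreasing in $(0,1]$, with $f(\delta)\to\infty$ as $\delta\to0$. There is a problem satisfying (a)–(d) with $N(\delta)\le f(\delta)$ for all small $\delta$, and another with $N(\delta)\ge f(\delta)$ for all small $\delta$.*

*Proof.* By Theorem 2.1 and Example 7.2, it suffices to find increasing sequences of positive integers with $\sum1/\lambda_n<\infty$ for which $W\le f/2$, respectively $W\ge2f$, near zero.

We have $\varphi(\omega)\le\pi j+2\omega\sum_{n>j}1/\lambda_n$. So $W(\delta)\le j$ whenever $2\sum_{n>j}1/\lambda_n\le\delta$. Choose $\delta_j\downarrow0$ with $f(\delta_j)\ge2(j+1)$, and then integers $\lambda_n$ with $2\sum_{n>j}1/\lambda_n\le\delta_j$ for all $j$. For $\delta_{j+1}\le\delta\le\delta_j$ we get $W(\delta)\le j+1\le f(\delta)/2$.

For the second sequence, take a union of disjoint blocks of consecutive integers. Let the $j$-th block lie beyond $2^{j+3}f(2^{-j-1})$, and let its reciprocals have a sum between $2^{1-j}$ and $2^{2-j}$. For $2^{-j-1}\le\delta\le2^{-j}$ and $\omega=4f(\delta)/\delta$, we have $\sum_{\lambda_n\ge\omega}1/\lambda_n\ge2\delta$. Since $2\arctan x\ge\pi x/2$ in $[0,1]$, it follows that $\varphi(\omega)\ge\pi\delta\omega$. Hence $W(\delta)\ge(1-1/\pi)\delta\omega\ge2f(\delta)$. ∎

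## 8. Final observations

**Remark 8.1.** Some condition on the target is necessary. In Example 7.2, take $\zeta=0$ and let $\bar y$ be the state produced at time $2$ by $u\equiv1$. The first coordinate shows that this control is time optimal, and it has no switching points.

**Remark 8.2.** Suppose the ball condition in (b) holds for every $\tilde t>0$, as it does in [6, §8]. Then the requirement on the trajectory in (c) can be weakened to $\bar y\in\operatorname{Int}(M)$. On a short terminal interval the control is still time optimal and the constraint is not saturated. Theorem 2.1 applies to the switching points in that interval.

**Remark 8.3.** Theorem 6.1 involves only moments, so it can also be used for scalar boundary controls. Its hypothesis (ii) holds whenever every time optimal control is bang-bang (see [13]) and there is no state constraint, since the average of two optimal controls is optimal.

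**Remark 8.4.** We do not know the best error term in (1.3) for general spectra. The proof depends on (5.1), and so it does not cover complex eigenvalues or controls with several components.
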